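# One Causal Model Approximates Worst-Case Counterfactual Unfairness under a CPDAG, with the Optimal Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A completed partially directed acyclic graph (CPDAG) and an observational distribution leave open both the causal DAG and its structural equations. A certificate of counterfactual fairness has to cover all of these possibilities. We prove that one counterfactual law, which is determined by the CPDAG and the distribution and is easy to sample, approximates the worst case for all predictors simultaneously. If $U^*$ is a predictor's unfairness under this law, and $W$ is its sharp worst-case unfairness over all compatible DAGs and equations, then
$$U^*\le W\le(1+\Lambda)\,2^{d-1}\,U^*.$$
Here $\Lambda$ is an odds ratio local to the sensitive attribute, and it equals 1 if that attribute is known to be a root. The number $d$ is at most the depth of the graph below the attribute, and it equals 1 for continuous descendants. The factor has no other dependence on the number of variables, their ranges, or the size of the equivalence class. This gives polynomial-time auditing and post-processing with guarantees on both fairness and accuracy. For classifiers with $\Lambda\ge3$, the factor improves to $\Lambda2^{d-1}$. We prove that every smaller factor is NP-hard to achieve when $\Lambda=1$ or $\Lambda\ge3$. We also bound the accuracy that descendants of the sensitive attribute can add to any certified classifier.

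## Introduction

Counterfactual fairness asks whether a decision about a person would have been different had that person's sensitive attribute been different (Kusner et al. 2017). The answer depends on a structural causal model, which data do not determine. Causal discovery usually returns a CPDAG, and even a known DAG admits many structural equations that fit the data and disagree about counterfactuals.

Earlier work responds in three ways.

The first is to *avoid unidentified counterfactuals*. Zuo et al. (2022) obtain exact fairness by discarding every possible descendant of the sensitive attribute. Li et al. (2024) use an interventional criterion. Park and Lee (2026) characterize the counterfactuals that are identifiable from an equivalence class.

The second is to *fit a list of models* and audit or train against the list (Russell et al. 2017; Valério et al. 2026). This gives no guarantee for models outside the list.

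The third is to *bound* the unfairness. For a known DAG, sharp bounds can be computed by optimizing over structural equations (Wu et al. 2019; Zhou and Sun 2026), but such computations are intractable in general (Zaffalon et al. 2023). Chikahara et al. (2021) bound the probability that a decision changes by twice its value under independence of the two decisions. Their bound is cheap but one-sided: it equals 1 for a perfectly fair classifier that accepts half of the population.

Our starting point is Su et al. (2026). They seek worst-case guarantees under a CPDAG for predictors that use descendants, without enumerating DAGs, and they propose to enumerate descendant sets instead. This raises a basic question. **How much search over graphs and equations is needed to determine worst-case unfairness, and how well can any efficient method do?**

We show that no search is needed up to an explicit factor, and that efficient search cannot improve this factor in general. The contributions are as follows.

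- **A universal counterfactual law.** One law approximates the sharp worst case of every predictor, over all DAGs and all structural equations (Theorem 1). The variables may be discrete, continuous or mixed.
- **Certified learning.** Training against this law gives fairness in every compatible model, together with an accuracy guarantee (Theorem 2).
- **The value of descendants.** A tolerance $C$ buys at most $C/p$ in accuracy over using only definite non-descendants, for an explicit transmission probability $p$ (Theorem 3).
- **Matching hardness.** Unknown equations force the factor $2^d$. Unknown orientations force the dependence on $\Lambda$. The lower bounds apply to auditing and to learning (Theorem 4).

Two ingredients come from earlier work. For a fixed DAG, the law we use is the independent-response semantics studied by Galhotra and Halpern (2024) and Beckers (2025). They adopt it as an assumption or a semantics, whereas we prove that it controls every other model. The binary case of Lemma 3 with $\Lambda=1$ is the inequality of Chikahara et al. (2021). We apply such an inequality inside the causal model, one stage at a time, which is what makes the guarantee two-sided.

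## Preliminaries

### Structural Causal Model

Let $V$ consist of a finite-valued sensitive attribute $S$ and other attributes with values in standard Borel spaces. Its law $P$ is Markov with respect to a CPDAG $\mathcal G^*$, whose equivalence class is $[\mathcal G^*]$. A *compatible model* $M$ consists of a DAG $D\in[\mathcal G^*]$ and equations $V_i=f_i(V_{pa(i,D)},U_i)$, with independent noises $U_i$, that generate $P$. Write $pa(S)$ for the parents of $S$ in $\mathcal G^*$, and $sib(S)$ for its undirected neighbours, or siblings.

We use two published facts.

**(F1)** $\mathcal G^*$ is a chain graph, so it has no partially directed cycle, and its chain components are chordal. Its DAGs are obtained by orienting each component separately, acyclically and without v-structures. A chordal graph has such an orientation with any prescribed vertex as a source (Andersson, Madigan, and Perlman 1997). In particular, $pa(S,D)=pa(S)\cup Q$ for a possibly empty clique $Q\subseteq sib(S)$.

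**(F2)** The set $\mathcal D_0$ of DAGs with $Q=\emptyset$ is an interventional equivalence class for the targets $\{\emptyset,\{S\}\}$. Its essential graph $\mathcal G_S$ is computable in polynomial time. It is a chain graph with no induced subgraph $a\to b-c$ (Hauser and Bühlmann 2012). Hence all vertices in a chain component of $\mathcal G_S$ have the same parents.

### Counterfactual Fairness

Fix a factual value $s'$ and a counterfactual value $s\neq s'$. Let $V^s$ be the attributes under $do(S=s)$, computed with the same noises as $V$. A predictor is a bounded real function $h(V,R)$, where $R$ is an independent random seed shared by the two worlds. A classifier is a predictor with values in $\{0,1\}$.

**Definition 1 (Worst-case unfairness).**
$$U_M(h)=E_M\big[(h(V,R)-h(V^s,R))^2\mid S=s'\big],\qquad W(h)=\sup_{M\text{ compatible}}U_M(h).$$

For a classifier, $U_M$ is the fraction of the group whose decision would change, which Chikahara et al. (2021) call the probability of individual unfairness. Kilbertus et al. (2019) use the squared form for regression.

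For a deterministic classifier $\hat Y$, $U_M$ equals the group average of the individual-level violation $|P(\hat Y_{S\leftarrow s}=1\mid V)-\hat Y|$. By Jensen's inequality, it also bounds the average violation for every coarser context.

Some averaging is necessary for tractability. Let $X_1,\dots,X_n$ be fair bits that are children of $S$, and let $h=1[S=s]\wedge\varphi(X)$ for a Boolean formula $\varphi$. The worst-case violation at the single record $X=0$ is 1 if $\varphi$ is satisfiable and 0 otherwise.

We assume overlap: for every clique $Q\subseteq sib(S)$, both $s$ and $s'$ have positive probability given $pa(S)\cup Q$, almost surely. With $\omega(\mathcal Z)=P(s'\mid V_{\mathcal Z})/P(s\mid V_{\mathcal Z})$, put
$$\Lambda=\max_Q\ \operatorname{ess\,sup}\ \frac{\omega(pa(S)\cup Q)}{\omega(pa(S))}\ \ge1,\tag{1}$$
and assume that it is finite. This is an observable analogue of the sensitivity parameter of Tan (2006).

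The ratio in (1) is a likelihood ratio for $V_Q$, so the maximum is attained at a maximal clique. By chordality there are only linearly many of these. Any upper bound may replace $\Lambda$ below. If no sibling can be a cause of $S$, as with sex or race, we restrict $W$ to $\mathcal D_0$, and all upper bounds hold with $\Lambda=1$.

## The Proposed Method

### Overview

We first define the canonical counterfactual and state the main theorem. Its proof has two steps. The first shows that an unknown DAG affects only an initial stage of the counterfactual. The second replaces the unknown equations by canonical ones, stage by stage. We then turn to learning.

We do not rely on Proposition 1 of Su et al. (2026), which needs further assumptions. For the CPDAG $S-X$, the predictor $\hat Y=X$ and the empty context, it declares the counterfactual identifiable. However, the two orientations give $P(X=1\mid s)$ and $P(X=1\mid s')$.

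### Counterfactual Inference and Approximation

Call the chain components of $\mathcal G_S$ *blocks*, and write $pa(B)$ for the common parent set of a block $B$. The set $\{S\}$ is a block. Write $A\Rightarrow B$ if $A\cap pa(B)\ne\emptyset$. These arrows form a DAG on the blocks.

Let $\mathcal B$ be the set of other blocks reachable from $\{S\}$. Let $N$ be the set of vertices outside $\{S\}$ and these blocks. In every DAG of $\mathcal D_0$, the non-descendants of $S$ are exactly $N$, and
$$P(dv)=P(dv_N,dv_S)\prod_{B\in\mathcal B}P_B(dv_B\mid v_{pa(B)}).$$
We fix versions of the kernels $P_B$.

**Algorithm 1: Canonical counterfactual**

*Input:* a record $V$ with $S=s'$. *Output:* a record $V^*$.

1. Set $V^*_N=V_N$ and $V^*_S=s$.
2. For each $B\in\mathcal B$ in topological order:
   - if $V^*_{pa(B)}=V_{pa(B)}$, copy $V^*_B=V_B$;
   - otherwise, redraw $V^*_B\sim P_B(\cdot\mid V^*_{pa(B)})$.

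Equivalently, the pair $(V,V^*)$ can be generated block by block. The two worlds receive one common draw when their parent values agree, and independent draws otherwise. We call this the *canonical rule*, and define
$$U^*(h)=E\big[(h(V,R)-h(V^*,R))^2\mid S=s'\big].$$

**Definition 2 (Bottleneck depth).** For an arrow $A\Rightarrow B$ within $\mathcal B$, let
$$\alpha(A,B)=\sup_{x,y}P_A\big(V_{A\cap pa(B)}=y\mid x\big),$$
and put $\alpha(\{S\},B)=0$. A block is *deterministic* if its kernel is always a point mass. An arrow $A\Rightarrow B$ is a *bottleneck* if $\alpha(A,B)>0$, $S\notin pa(B)$, and $B$ is not deterministic.

The *stage* of $B$ is one plus the largest number of bottlenecks on a path from $\{S\}$ to $B$. The *depth* $d$ is the largest stage, with $d=1$ if $\mathcal B$ is empty.

The depth is at most the length of the longest directed path from $S$ in any DAG of $\mathcal D_0$, provided $S$ has a child there. An unoriented component counts only once, however large it is. If the descendants have a joint Lebesgue density given $(V_N,S)$, then $d=1$ on every graph.

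**Theorem 1.** *For every predictor $h$,*
$$U^*(h)\le W(h)\le K\,U^*(h),\qquad K=(1+\Lambda)\,2^{d-1}.\tag{2}$$
*If $h$ is a classifier and $\Lambda\ge3$, then (2) holds with $K=\Lambda2^{d-1}$.*

Equality can hold on the right. Take independent fair bits on the chain $S-X_1-\dots-X_d$, and $h=X_d$. Then $\Lambda=1$ and $U^*=2^{-d}$. The equations $X_i=X_{i-1}\oplus U_i$, with $X_0=S$, give $W=1$.

Applying (2) to $h\cdot1[V_N\in E]$ gives the same guarantee within every subgroup defined by $N$. The proof bounds each $U_M$ separately. Summing over class indicators or integrating over thresholds therefore extends (2) to multiclass decisions and to absolute differences.

The left inequality in (2) follows from the next lemma.

**Lemma 1.** *On every $D_0\in\mathcal D_0$ there are compatible models for which the law of $(V,V^s)$ given $S=s'$ converges in total variation to that of $(V,V^*)$. For finite-valued attributes, one model attains this law.*

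*Proof.* Choose equations $g_i(v_{pa(i,D_0)},u)$ that generate $P$ from uniform noises. For each $B\in\mathcal B$, take a finite partition of the range of $V_{pa(B)}$. Give each vertex $i\in B$ one independent uniform noise per cell. Evaluate $g_i$ at the noise of the cell containing $V_{pa(B)}$.

Since $pa(B)\subseteq pa(i,D_0)$, this is a compatible model. It follows the canonical rule except when the two parent values are distinct and lie in the same cell. Along refining partitions that separate points, the probability of this exception under the canonical law tends to zero. For finite ranges, use the partition into points. ∎

### Removing the Search over DAGs

**Lemma 2.** *Let $M$ be any compatible model, and condition on $S=s'$.*

1. *We have $V^s_N=V_N$. Given $V_N=n$, the law of $V^s$ is at most $\Lambda\,P(\cdot\mid n,s)$.*
2. *The law of $(V,V^s)$ has a representation in which every block $B$ of stage at least 2 satisfies*
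$$V_B=f_B(V_{pa(B)},U_B),\qquad V^s_B=f_B(V^s_{pa(B)},U_B).\tag{3}$$
*Here $f_B(x,U_B)\sim P_B(\cdot\mid x)$ for every $x$. The $U_B$ are mutually independent, and independent of both worlds' values on $N$ and on stage 1.*

*Proof.* Let $D$ be the DAG of $M$, with $pa(S,D)=pa(S)\cup Q$. Let $\Delta$ be the set of descendants of $S$ in $D$, including $S$. Let $\tau$ be the chain component of $S$ in $\mathcal G^*$, and put $\Gamma=\tau\setminus\Delta$.

*Reorientation.* Reorient the chordal graph on $\Gamma\cup\{S\}$ acyclically, without v-structures, and with $S$ as a source. Keep all other edges of $D$, and call the result $D_0$.

No edge points from $\Delta\setminus\{S\}$ into $\Gamma\cup\{S\}$. So the new orientation of $\tau$ is acyclic, and every parent set within $\tau$ is still a clique. By (F1), $D_0\in\mathcal D_0$. It has two further properties:

- (a) Every vertex of $\Delta\setminus\{S\}$ has the same parents in $D_0$ as in $D$.
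- (b) A vertex outside $\Delta\cup Q$ has no $D_0$-parent in $\Delta$.

For (b), the only possible new parent in $\Delta$ is $S$, and the neighbours of $S$ in $\Gamma$ are exactly $Q$.

*Part 1.* By (a), every vertex of $\Delta$ is a descendant of $S$ in $D_0$. Thus $N\cap\Delta=\emptyset$ and $V^s_N=V_N$. In particular, $N$ is exactly the set of definite non-descendants.

Let $O$ be the vector of attributes outside $\Delta$. Given $O$ and $S=s'$, the counterfactual $V^s$ has law $P(\cdot\mid O,s)$. Bayes' rule and the Markov properties of $D$ and $D_0$ give
$$\frac{dP(O\mid n,s')}{dP(O\mid n,s)}=\frac{\omega(pa(S)\cup Q)}{\omega(pa(S))}\le\Lambda.$$
This proves Part 1.

*Every sibling lies in stage 1.* Let a block $B$ contain a sibling $c$, so that $S\in pa(B)$. Suppose that $A\Rightarrow B$ with $A\in\mathcal B$, and choose $a\in A\cap pa(B)$.

The vertex $a$ is adjacent to $S$, since otherwise $a\to c\leftarrow S$ would be a v-structure. It is a descendant of $S$ in $D_0$, and hence a child. The edge $S\to a$ cannot be directed in $\mathcal G^*$, since $S,a,c$ would then form a partially directed cycle. So $a$ is also a sibling.

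By induction, every block after $\{S\}$ on a path to $B$ has $S$ as a parent. Such a path has no bottleneck.

*Part 2.* Build a compatible model $M_0$ on $D_0$. Keep the equations of $M$ on $\Delta\setminus\{S\}$, as (a) allows. Elsewhere, use any equations with the required conditional laws.

In $M_0$, set $S=s$ while holding $Q$ at its factual value. By (b) and induction along $D_0$, all vertices outside $\Delta$ keep their factual values. In both models, $(O,S)$ has the same law and is independent of the noises of $\Delta\setminus\{S\}$. The resulting pair of worlds therefore has the law of $(V,V^s)$ under $M$.

Blocks of stage at least 2 do not meet $Q$. Composing the equations of $M_0$ within each such block gives (3). The independence statement holds because $N$, $S$ and stage 1 together form an ancestral set of $D_0$.

Finally, $f_B(x,U_B)\sim P_B(\cdot\mid x)$ for $P$-almost every $x$. By Part 1 and overlap, both worlds are absolutely continuous with respect to $P$. We may therefore correct $f_B$ on the exceptional null set. ∎

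### Removing the Search over Structural Equations

**Lemma 3.** *Let $\mu,\nu$ be laws on a bounded interval, and put $I=\iint(x-y)^2\,\mu(dx)\,\nu(dy)$. Let $F\sim\mu$, and let $G$ have law at most $\Lambda\nu$, with arbitrary dependence between $F$ and $G$. Then*
$$E(F-G)^2\le(1+\Lambda)I.$$
*If $\mu,\nu$ are supported on $\{0,1\}$ and $\Lambda\ge3$, then $E(F-G)^2\le\Lambda I$.*

*Proof.* Let $m$ and $\sigma^2$ be the mean and variance of $\nu$. Then $I=\|F-m\|_2^2+\sigma^2$. The triangle and Cauchy–Schwarz inequalities give
$$\|F-G\|_2\le\|F-m\|_2+\sqrt\Lambda\,\sigma\le\sqrt{(1+\Lambda)I}.$$

In the binary case, put $a=\mu(1)$ and $b=\nu(1)$. Exchanging the two labels if necessary, assume $b\le1/2$. Then $I=b+a(1-2b)$. If $b\ge1/\Lambda$, then $\Lambda I\ge1$. Otherwise $\Lambda(1-2b)\ge\Lambda-2\ge1$, so $\Lambda I\ge\Lambda b+a\ge P(F\ne G)$. ∎

**Proof of Theorem 1.** Fix a compatible model $M$. Let $H_0$ be its pair of worlds given $S=s'$, represented as in Lemma 2. For $1\le k\le d$, define a hybrid pair $H_k$ as follows:

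- draw a common value of $V_N$ from $P(\cdot\mid s')$;
- set the sensitive attribute to $s'$ in one world and $s$ in the other;
- generate stages $1,\dots,k$ by the canonical rule;
- generate all later stages by (3).

Let $u_k$ be the mean squared difference between the two predictions in $H_k$. Then $u_0=U_M(h)$ and $u_d=U^*(h)$.

*The structure of one stage.* Fix $k\ge1$. The *past* consists of both worlds' values on $N$, $S$ and the stages before $k$. It has the same law in $H_{k-1}$ and $H_k$. Condition on it.

Classify the non-deterministic blocks of stage $k$ in topological order. Call such a block *fresh* if one of its parents in the past differs between the worlds, or if it has a fresh parent block in stage $k$. Otherwise call it *shared*. This classification depends only on the past.

No arrow within a stage is a bottleneck. This has the following consequence.

> (∗) If $B$ is non-deterministic, $S\notin pa(B)$, and $A\Rightarrow B$ lies within stage $k$, then $\alpha(A,B)=0$. In particular, $A$ is non-deterministic.

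A shared block does not have $S$ as a parent. By (∗), all of its parent blocks in stage $k$ are shared. We may therefore generate the shared blocks first.

Under the canonical rule, every fresh block almost surely has different parent values in the two worlds. This is immediate if a parent in the past differs. Otherwise the block $B$ has a fresh parent block $A$, and $\alpha(A,B)=0$ by (∗). By induction, the two values of $A$ were drawn independently. Their restrictions to $pa(B)$ are atomless, so they differ almost surely.

Thus, in $H_k$, the joint kernel of each fresh block is the product of its two single-world kernels. The same is trivially true of a deterministic block. Given the past and the shared blocks, the remaining parts of stage $k$ in the two worlds are therefore independent.

*Stages $k\ge2$.* In both $H_{k-1}$ and $H_k$, each shared block takes a common value in the two worlds, drawn from $P_B$. Condition also on these values, on $R$, and on the noises of the stages after $k$. All the conditioned variables have the same joint law in the two hybrids.

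Let $Y$ and $Y'$ be the values of the remaining blocks of stage $k$ in the two worlds. The predictions are now $\phi(Y)$ and $\psi(Y')$, with the same functions $\phi,\psi$ in both hybrids. Each of $Y$ and $Y'$ has the same marginal law in both hybrids, because each is generated from the kernels $P_B$. In $H_k$ they are independent.

Apply Lemma 3 with $\Lambda=1$ and average over the conditioning. This gives $u_{k-1}\le2u_k$.

*Stage 1.* A non-deterministic block of stage 1 either has $S$ as a parent or, by (∗), has a non-deterministic parent block in stage 1. By induction it is fresh, so no block is shared.

Condition on $V_N=n$, on $R$, and on the noises of the later stages. In $H_1$, the two values of stage 1 are independent, with laws $P(\cdot\mid n,s')$ and $P(\cdot\mid n,s)$. In $H_0$, the first value has the same law, and by Lemma 2 the second has law at most $\Lambda P(\cdot\mid n,s)$.

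Lemma 3 gives $u_0\le(1+\Lambda)u_1$. For classifiers with $\Lambda\ge3$, it gives $u_0\le\Lambda u_1$.

Multiplying the $d$ inequalities gives $U_M(h)\le KU^*(h)$ for every $M$. Lemma 1 gives $U^*(h)\le W(h)$. ∎

### Counterfactually Fair Learning Approach

Assume that $P$ and the kernels $P_B$ can be sampled. Draw $m$ records with $S=s'$ and run Algorithm 1 on each. For a classifier $h$, let $\hat U(h)$ be the fraction of decisions that change, averaged over the seed.

By Hoeffding's inequality and Theorem 1, if $m\ge\ln(2/\delta)/(2\xi^2)$, then with probability at least $1-\delta$,
$$\hat U(h)-\xi\le W(h)\le K\big(\hat U(h)+\xi\big).\tag{4}$$
The same bound holds with one sampled seed per pair. The audit then needs only $2m$ evaluations of $h$, whatever the size of the graph.

For learning, let $\mathrm{err}(h)$ be the error against a binary label $Y$, and let $\widehat{\mathrm{err}}$ be its estimate from $m$ labelled records. Fix a tolerance $C$ and $\xi\le C/K$.

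**Theorem 2.** *Let $\mathcal H$ be a class of classifiers that contains a constant. Suppose that $\widehat{\mathrm{err}}$ and $\hat U$ are within $\xi$ of $\mathrm{err}$ and $U^*$ throughout $\mathcal H$. Let $\hat h$ minimize $\widehat{\mathrm{err}}$ over $\mathcal H$ subject to $\hat U\le C/K-\xi$. Then*
$$W(\hat h)\le C,\qquad \mathrm{err}(\hat h)\le\inf\{\mathrm{err}(h):h\in\mathcal H,\ W(h)\le C/K-2\xi\}+2\xi.$$

*Proof.* Feasibility gives $U^*(\hat h)\le C/K$, so $W(\hat h)\le C$. Every $h$ in the infimum is feasible, because $\hat U(h)\le U^*(h)+\xi\le W(h)+\xi$. Comparing empirical errors finishes the proof. ∎

Consider post-processing, the setting of Wu, Zhang, and Wu (2019) and Su et al. (2026). Let $t(V)\in\{1,\dots,T\}$ be a fixed summary, such as a base prediction together with selected attributes. Let $h_\theta=1[R\le\theta_{t(V)}]$ with $R$ uniform on $[0,1]$. The training problem becomes
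$$\min_{\theta\in[0,1]^T}\ \frac1m\sum_i|\theta_{t(V_i)}-Y_i|\quad\text{s.t.}\quad\frac1m\sum_j|\theta_{t(V_j)}-\theta_{t(V_j^*)}|\le\frac CK-\xi,\tag{5}$$
where $i$ indexes labelled records and $j$ indexes canonical pairs. This is a linear program of size $O(m+T)$.

Each $h_\theta$ is a mixture of the $2^T$ deterministic rules. By a union bound, the hypothesis of Theorem 2 holds with probability at least $1-\delta$ once
$$m\ge\frac{(T+2)\ln2+\ln(1/\delta)}{2\xi^2}.$$

If estimated kernels $\hat P_B$ are used, couple the two runs of Algorithm 1 block by block. This shows that $U^*$ changes by at most $\sum_BE\,\mathrm{TV}\big(P_B(\cdot\mid V^*_{pa(B)}),\hat P_B(\cdot\mid V^*_{pa(B)})\big)$ for every classifier. That amount can be added to $\xi$.

### What Descendants Can Add

Exact counterfactual invariance is known to constrain predictors severely (Nilforoshan et al. 2022; Fawkes and Evans 2023). The canonical law gives a quantitative version for positive tolerances. Define the *transmission probability*
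$$p=\min_{B\in\mathcal B}\ \max_{\{S\}=B_0\Rightarrow\cdots\Rightarrow B_k=B}\ \prod_{j=1}^{k}\big(1-\alpha(B_{j-1},B_j)\big).$$

**Theorem 3.** *Let $S$ be binary and $p>0$. Suppose that a classifier $h$ has $W(h)\le C$ for both directions of the intervention. Then some classifier $g(V_N,R)$, which uses only definite non-descendants, satisfies $P(h\ne g)\le C/p$. Hence $\mathrm{err}(g)\le\mathrm{err}(h)+C/p$ for every label.*

*Proof.* Fix $V_N=n$ and $R=r$, and put $F=h(V,r)$ and $G=h(V^*,r)$. Reveal the blocks of both worlds in topological order. Let $a_B$ and $b_B$ be the Doob martingale increments of $F$ and $G$ at block $B$. Each world follows its own kernels given the joint past. So $a_B$ depends only on $V$, and $b_B$ only on $V^*$.

Let $E_B$ be the event that the parent values of $B$ agree. Outside $E_B$, the two increments are conditionally independent and centred. Hence
$$\operatorname{Cov}(F,G)=\sum_BE[a_Bb_B1_{E_B}]\le\tfrac12\sum_BE[(a_B^2+b_B^2)1_{E_B}].$$

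Fix $V$ and a path from $\{S\}$ to $B$. The block $B_1$ is always redrawn. If $B_{j-1}$ is redrawn, it changes a parent of $B_j$ with conditional probability at least $1-\alpha(B_{j-1},B_j)$. Thus $P(E_B\mid V)\le1-p$. The canonical rule is symmetric in the two worlds, so also $P(E_B\mid V^*)\le1-p$. It follows that
$$2\operatorname{Cov}(F,G)\le(1-p)(\operatorname{Var}F+\operatorname{Var}G).$$

With $q'=EF$ and $q=EG$, we obtain
$$E(F-G)^2\ge p\,I(n,r),\qquad I(n,r)=q(1-q')+q'(1-q).$$
The function $I$ is the same for both directions. Averaging over the two groups and using $U^*\le W$ gives $E\,I(V_N,R)\le C/p$.

Let $g(n,r)$ be the more likely value of $h$ given $(n,r)$. If $q,q'\le1/2$, its conditional disagreement with $h$ is at most $\max(q,q')\le I$. The case $q,q'\ge1/2$ is symmetric. In the remaining case, $I\ge1/2$. Averaging proves the claim. ∎

If the descendants are continuous, or are all adjacent to $S$, then $p=1$. A certificate with $C=0.05$ then allows at most five percentage points of accuracy over discarding them.

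Descendants can be valuable when $p$ is small. On $S-A-X$, take independent bits with $P(A=1)=p\le1/2$ and with $X$ fair, and let $Y=X$. The classifier $X$ has $W\le2p$. For $C\le2p$, use it with probability $C/(2p)$ and otherwise output a constant. This gains $C/(4p)$ in accuracy, so Theorem 3 is tight up to a factor of 4.

## Optimality of the Factor

An instance consists of a CPDAG, efficient samplers for its kernels, and a classifier. For constants $b>Ka$, the audit (4) distinguishes $W\ge b$ from $W\le a$ in randomized polynomial time. We now show that the ratio cannot be reduced.

**Theorem 4.** *Fix an integer $d\ge1$, a rational $\Lambda_0\ge1$, and $1\le K'<\max(2,\Lambda_0)\,2^{d-1}$. Consider finite-valued instances with depth at most $d$ and $\Lambda\le\Lambda_0$.*

1. *There are constants $a>0$ and $b>K'a$ for which it is NP-hard to distinguish $W(h)\ge b$ from $W(h)\le a$.*
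2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized learner running in time polynomial in the input size and $1/\xi$ returns, with high probability, a classifier with $W\le C$ whose error is within $\xi$ of the best error subject to $W\le C/K'$.*

Thus the factor $K$ for classifiers is exactly optimal when $\Lambda=1$ or $\Lambda\ge3$. In between, it is within a factor $3/2$ of optimal.

*Proof.* We reduce from systems of equations $z_i\oplus z_j\oplus z_l=\beta$ in $n$ Boolean variables. Let $\mathrm{val}$ be the largest fraction of the equations satisfied by one assignment. For every $\eta>0$, it is NP-hard to distinguish $\mathrm{val}\ge1-\eta$ from $\mathrm{val}\le1/2+\eta$ (Håstad 2001).

*An amplifier.* Given a binary vertex $G$, add children $X_1,\dots,X_n$ that are fair bits for both values of $G$. For each equation $e$, add a deterministic gate
$$G_e=X_i\oplus X_j\oplus X_l\oplus(1\oplus\beta)G.$$
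Give each new vertex a private dummy root parent. Every edge into a new vertex then belongs to a v-structure and is directed in the CPDAG.

Attach a new copy of this construction to every gate, for $r$ rounds in total. Add an isolated variable that selects a last-round gate uniformly, and let $h$ output the selected gate. For $r=0$, put $h=G$. The size is polynomial for fixed $r$.

If $G$ agrees in the two worlds, so does every gate below it. If $G$ differs, then $G_e$ differs exactly when $z=X\oplus X^s$ satisfies $e$. So in every compatible model, at most a fraction $\mathrm{val}^r$ of the last-round gates differ. The equations $X_i=U_i\oplus z_iG$, with $z$ an optimal assignment, attain this fraction. Therefore
$$W(h)=\mathrm{val}^r\cdot\sup_MP_M(G\ne G^s\mid S=s').\tag{6}$$

*Hardness from unknown equations.* Let $S$ be a fair bit, and take $G=S$ and $r=d$. The DAG is fully known and $\Lambda=1$. The bottlenecks are the arrows from gates to the next round's fair bits, so the depth is $d$. By (6), $W=\mathrm{val}^d$. The ratio between the two cases tends to $2^d$ as $\eta\to0$.

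*Hardness from unknown orientations.* Fix an integer $k$ and a small rational $\gamma>0$. Let a root $J$ be a uniformly random $k$-tuple of equations. Let $\sigma(J)$ consist of the index 0 and the variable indices appearing in $J$, padded to exactly $L=3k+1$ indices.

Form a complete undirected component on $\{S,Z_0,\dots,Z_n\}$, whose parents are $J$ and one dummy root. Let $S$ be a fair bit independent of these parents. Define the law of $Z$ as follows.

- Given $J$ and $S=s$, the $Z_i$ with $i\in\sigma(J)$ are independent Bernoulli$(\gamma)$ bits, and the others are 0. Call this law $\nu_J$.
- Given $J$ and $S=s'$, the law is $w_J\nu_J/c_J$. Here $w_J(z)=\Lambda_0$ if $z_0=1$ and $z$ satisfies all equations of $J$, and $w_J(z)=1$ otherwise.

The normalizer satisfies $1\le c_J\le1+\gamma\Lambda_0$. So overlap holds and $\Lambda\le\Lambda_0$.

Let $G$ indicate that $S=s$ and that $Z_i=1$ for all $i\in\sigma(J)$. Its parents are $J$, $S$, the $Z_i$ and a private dummy root. Attach $r=d-1$ rounds of the amplifier to $G$. The $Z_i$ and $G$ lie in stage 1, so the depth is $d$.

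Every $Q\subseteq\{0,\dots,n\}$ indexes the sibling parents of $S$ in some DAG of the class. In that DAG, the counterfactual keeps $Z_Q$, and the other coordinates follow $\nu_J$. The factual value of $G$ is 0. Writing $\sigma=\sigma(J)$, we get
$$P(G\ne G^s\mid s')=\gamma^L\,E_J\Big[c_J^{-1}\,E_{\nu_J}\big(w_J(Z)\mid Z_i=1\text{ for all }i\in Q\cap\sigma\big)\Big].$$

Under this conditioning, $Z$ agrees on $\sigma$ with the indicator vector $1_Q$ with probability at least $1-L\gamma$. The function $w_J$ depends only on the coordinates in $\sigma$. So the right side is $\gamma^L\big(E_Jw_J(1_Q)+O(\gamma)\big)$, where the implied constant depends only on $k$ and $\Lambda_0$. Maximizing over $Q$ and using (6) gives
$$W(h)=\gamma^L\big(1+(\Lambda_0-1)\,\mathrm{val}^k+O(\gamma)\big)\,\mathrm{val}^{\,d-1}.$$

Choose $k$ large, and then $\eta$ and $\gamma$ small. The ratio between the two cases approaches $\Lambda_02^{d-1}$, and the thresholds do not depend on the instance. Together, the two constructions prove Part 1.

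*Learning.* In either construction, set $Y=h(V)$ and $C=K'a<b$. If $W(h)\le a$, the learner's output has error at most $\xi$.

The bit $S$ is fair and independent of $V_N$. So the factual law is at most $2P$, and by Lemma 2 the counterfactual law is at most $2\Lambda_0P$. Every classifier $\hat h$ therefore satisfies
$$W(h)\le W(\hat h)+2(1+\Lambda_0)\,\mathrm{err}(\hat h).$$
If $W(h)\ge b$, the learner's output thus has error at least $(b-C)/(2+2\Lambda_0)$. For a small constant $\xi$, estimating the output's error by sampling distinguishes the two cases. This proves Part 2. ∎

The exponential loss persists for strictly positive distributions. In the first construction, let each gate err with a small probability $\varepsilon$. Exchanging exact and noisy gates changes any model's unfairness by at most $2\varepsilon$ times the number of gates. Every factor below $2^d$ therefore remains NP-hard for positive distributions on DAGs whose paths from $S$ have length at most $2d$.

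## Conclusion

Under a CPDAG, worst-case counterfactual unfairness is governed by one identifiable law: keep a block when its parents are unchanged, and redraw it otherwise. This law approximates the sharp worst case of every predictor, turns certified post-processing into a small linear program, and limits what descendants can contribute. For classifiers with $\Lambda=1$ or $\Lambda\ge3$, no efficient method has a better factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The results assume a correct CPDAG, overlap, and no hidden confounding. The hard instances are Markov but need not be faithful. The exact threshold remains open for $1<\Lambda<3$ and for strictly positive distributions.
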